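# THE LINE SEARCH ACCURACY THAT KAELO'S HYBRID CONJUGATE GRADIENT METHOD NEEDS FOR LOCAL ACCELERATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how line search errors affect the speed of Kaelo's hybrid conjugate gradient method, run without restarts and with a fixed parameter $\mu>1$. Suppose that the iterates converge to a minimizer where the Hessian is locally Lipschitz and positive definite, with condition number $\kappa$. Suppose also that the relative line search errors are at most $\sigma\le 1/2$ and are not summable. We prove that, asymptotically, $O(\sqrt\kappa+\kappa\sqrt{\sigma\log(1/\sigma)})$ iterations reduce the optimality gap by a constant factor, and that $\Omega(\sqrt\kappa+\kappa\sqrt\sigma)$ can be necessary. If the Wei–Yao–Liu branch of the hybrid is removed, the worst-case order over runs whose distances to the minimizer are summable is $\sqrt\kappa+\kappa\sigma$. Errors that tend to zero without being summable give the hybrid the order $\sqrt\kappa$, whereas exact searches can give the order $\kappa$. On strictly convex quadratics the upper bounds hold from the first iteration, whether or not the errors are summable. The lower bounds use smooth functions that are quadratic outside a small ball around the starting point.

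**Key words:** *hybrid conjugate gradient, inexact line search, rate of convergence, worst-case examples*

**Mathematics Subject Classification:** *90C30, 65K05, 65F10*

## 1 Introduction

We are concerned with the problem
$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$
where $f$ is smooth. Writing $g_k=\nabla f(x_k)$, a nonlinear conjugate gradient method takes the steps
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1.2}$$

Kaelo [10] combined formulas of Dai and Wen [5] and of Yueting and Mingyuan [17] into the choice
$$\beta_k=\frac{\omega_k\|g_k\|^2}{\mu|g_k^Td_{k-1}|+d_{k-1}^T(g_k-g_{k-1})},\qquad \mu>1,\tag{1.3}$$
where
$$\omega_k=\begin{cases}1-\dfrac{g_k^Tg_{k-1}}{\|g_k\|\|g_{k-1}\|},&0\le g_k^Tg_{k-1}\le\|g_k\|^2,\\[2mm] 1,&\text{otherwise.}\end{cases}\tag{1.4}$$
We call this method *the hybrid*. Its first branch uses the numerator of Wei, Yao and Liu [16]. Its second branch is the Dai–Yuan formula [4] with an extra term in the denominator. The method with $\omega_k\equiv1$ is also tested in [10], under the name CG3.

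We measure the error of a line search by
$$r_k=\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}}.$$
An exact search has $r_k=0$, and the strong Wolfe conditions read
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |r_{k+1}|\le\sigma.\tag{1.5}$$

Sufficient descent and $\liminf\|g_k\|=0$ are proved for the hybrid in [10], with no rate. On a quadratic with exact searches, both methods reduce to the linear method [9], which needs $O(\sqrt\kappa)$ iterations to reduce the error by a constant factor. The linear method has $g_k^Tg_{k-1}=0$, so it runs exactly along a boundary between the branches of (1.4), and any line search error brings the switch into play. This suggests our question: *how accurate must the searches be for the hybrid to keep the order $\sqrt\kappa$, and does the switch change the answer?*

The classical local theory gives $n$-step quadratic convergence with restarts [2], and shows that without them convergence may be only linear [3, 14]. Das Gupta, Freund, Sun and Taylor [6] bound the rates of the Fletcher–Reeves and Polak–Ribière–Polyak methods with exact searches on strongly convex functions. These bounds do not improve on steepest descent. Karimi and Vavasis [11] obtain acceleration by adding accelerated gradient steps. Greenbaum's perturbation theory [8], recently simplified by Chen [1], concerns linear problems and errors that are small in terms of the number of steps. We know of no published bound of order $\sqrt\kappa$ for a method of the form (1.3) that allows errors at every step of an infinite run.

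For a run converging to $x^*$, let $\kappa$ be the condition number of $\nabla^2f(x^*)$ and put
$$\mathcal N=\limsup_{k\to\infty}\frac{k}{-\log(f(x_k)-f(x^*))}.$$
This is the asymptotic number of iterations needed to gain a factor $e$. For fixed $\mu$, under Assumption 3.1 below, we prove the following orders for the worst case of $\mathcal N$.

| Method | Line search errors | Upper bound | Lower bound |
|---|---|---|---|
| hybrid | at most $\sigma\le\frac12$, not summable | $\sqrt\kappa+\kappa\sqrt{\sigma\log(1/\sigma)}$ | $\sqrt\kappa+\kappa\sqrt\sigma$ |
| CG3, if $\sum\Vert x_k-x^*\Vert<\infty$ | at most $\sigma\le\frac12$, not summable | $\sqrt\kappa+\kappa\sigma$ | $\sqrt\kappa+\kappa\sigma$ |
| hybrid | tending to $0$, not summable | $\sqrt\kappa$ | |
| both | zero | | $\kappa$ |

Thus CG3 keeps the order $\sqrt\kappa$ with accuracy $\sigma\approx\kappa^{-1/2}$, while the hybrid needs $\sigma\approx\kappa^{-1}$, up to a logarithm. The last two rows reflect a role of $\mu$ that goes beyond sufficient descent: each inexact search damps the effect of everything that happened before it.

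Section 2 rewrites the method and makes this damping precise. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 concludes.

## 2 Description of the Method

We consider only indices with $g_k\ne0$. Following the analysis of Dai and Yuan [4], we divide each direction by its slope:
$$p_k=\frac{d_k}{g_k^Td_k},\qquad t_k=-\alpha_kg_k^Td_k.$$
Then $x_{k+1}=x_k-t_kp_k$, $g_k^Tp_k=1$ and $g_k^Tp_{k-1}=r_k$. We write
$$G_k=\|g_k\|^2,\quad P_k=\|p_k\|^2,\quad \Gamma_k=g_k^Tg_{k-1},\quad \rho_k=\sqrt{\frac{G_k}{G_{k-1}}},\quad c_k=\frac{\Gamma_k}{\sqrt{G_kG_{k-1}}}.$$
Let $W=\{k:0\le c_k\le\rho_k\}$ for the hybrid and $W=\emptyset$ for CG3. Thus $\omega_k=1-c_k$ on $W$, and $\omega_k=1$ elsewhere.

If $f$ is $C^2$ near the segment $[x_k,x_{k+1}]$, let $A_k$ be the average of the Hessian over that segment. Then
$$g_{k+1}=g_k-t_kA_kp_k,\qquad t_k\,p_k^TA_kp_k=1-r_{k+1}.\tag{2.1}$$

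**Lemma 2.1.** *For any positive step lengths and any $\omega_k\in[0,1]$, formulas (1.2) and (1.3) give descent directions. Moreover $p_0=g_0/G_0$ and*
$$p_k=w_kp_{k-1}+m_kg_k,\qquad m_k=\frac{1-w_kr_k}{G_k},\tag{2.2}$$
*where*
$$w_k=\frac{\omega_k}{1+\mu|r_k|-(1-\omega_k)r_k}\in[0,\omega_k].\tag{2.3}$$
*These numbers satisfy*
$$w_k(1+\mu|r_k|)\le1,\qquad \frac{1-w_k}{1-w_kr_k}\ge1-\omega_k,\qquad 1-w_k\le1-\omega_k+2\mu|r_k|.\tag{2.4}$$

*Proof.* Suppose that $d_{k-1}$ is a descent direction, and drop the index $k$ from $r,\omega,w$. Put $D=1+\mu|r|-r$. Both $D$ and $D+\omega r$ are at least $1$. Formula (1.3) gives $d_k=-g_k-\omega G_kp_{k-1}/D$, so that $g_k^Td_k=-G_k(D+\omega r)/D<0$. Dividing gives (2.2) and (2.3).

The first inequality in (2.4) is equivalent to $(1-\omega)D\ge0$. The second follows from $(1-w)/(1-wr)=1-\omega(1-r)/D$ and $1-r\le D$. The third follows from $w\ge\omega/(1+2\mu|r|)$. □

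We record two identities, which hold for any numbers $w_k$ in (2.2). Taking squared norms gives
$$P_k=w_k^2P_{k-1}+\frac{1-w_k^2r_k^2}{G_k}.\tag{2.5}$$
Next,
$$m_k\Gamma_{k+1}=(p_k-w_kp_{k-1})^Tg_{k+1}=r_{k+1}-w_kr_k+w_kt_k\,p_{k-1}^TA_kp_k,$$
while $t_{k-1}p_k^TA_{k-1}p_{k-1}=p_k^T(g_{k-1}-g_k)=m_k\Gamma_k-1+w_k$. Therefore
$$m_k\Gamma_{k+1}=r_{k+1}-w_kr_k+\frac{w_kt_k}{t_{k-1}}\,(m_k\Gamma_k-1+w_k)+w_kt_k\,p_{k-1}^T(A_k-A_{k-1})p_k.\tag{2.6}$$

Our main tool is the oblique reflection $R_k=I-2p_kg_k^T$. Fix a positive definite matrix $A$ with extreme eigenvalues $\ell\le L$, and set
$$M_k=\max\left\{\sqrt\ell\,\|R_kA^{-1/2}\|,\ \frac{\|A^{1/2}R_k\|}{\sqrt L}\right\}.$$
Since $2p_kg_k^T=I-R_k$, the triangle inequality gives
$$\max\left\{\ell\,P_k\,g_k^TA^{-1}g_k,\ \frac{G_k\,p_k^TAp_k}{L}\right\}\le\Big(\frac{1+M_k}2\Big)^2.\tag{2.7}$$

**Lemma 2.2.** *In the setting of Lemma 2.1, suppose that $A_{k-1}$ is positive definite. Let $q_k\ge1$ be the square root of the condition number of $A^{-1/2}A_{k-1}A^{-1/2}$. Then*
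$$M_k\le q_k\Big[w_kM_{k-1}+(1-w_k)\Big(1+\frac2\mu\Big)\Big].\tag{2.8}$$

*Proof.* Write $p=p_{k-1}$, $w=w_k$, $r=r_k$ and $a=A_{k-1}p/(p^TA_{k-1}p)$. Define
$$S=I-2pa^T,\qquad H=I-2g_kg_k^T/G_k.$$
The matrix $H$ is orthogonal. The matrix $S$ preserves the $A_{k-1}$-norm, so $\|A^{1/2}SA^{-1/2}\|\le q_k$.

By (2.1), $g_{k-1}-a=g_k-ra$. By (2.2), $Hp_k=wp-(1+wr)g_k/G_k$. Hence
$$R_{k-1}S=I-2pg_k^T+r(I-S),\qquad HR_k=I-2wpg_k^T+wr(I-H).$$
Eliminating $pg_k^T$, we obtain
$$HR_k=(1-w)I+wR_{k-1}S+wr(S-H).\tag{2.9}$$
Direct multiplication shows that $HR_k+R_kH=2I=R_{k-1}S+SR_{k-1}$. So we also have
$$R_kH=(1-w)I+wSR_{k-1}-wr(S-H).\tag{2.10}$$
Multiply (2.9) by $\sqrt\ell A^{-1/2}$ on the right and (2.10) by $A^{1/2}/\sqrt L$ on the left. Taking norms gives
$$M_k\le 1-w+wq_kM_{k-1}+w|r|(q_k+1).$$
Finally, $w|r|\le(1-w)/\mu$ by (2.4). □

For $w=1$ and $r=0$, identity (2.9) says that $R_k=HR_{k-1}S$, which is reminiscent of the matrix refactorizations of Moser and Veselov [12]. The point of the lemma is that a line search error perturbs this relation by an amount proportional to $|r|$, and the term $\mu|g_k^Td_{k-1}|$ in (1.3) supplies a contraction of the same order.

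**Theorem 2.3.** *Let $f$ be a quadratic with Hessian $A$. For any positive step lengths, any $\omega_k\in[0,1]$ and all $k$,*
$$P_k\,g_k^TA^{-1}g_k\le\frac{(1+1/\mu)^2}{\ell},\qquad G_k\,p_k^TAp_k\le(1+1/\mu)^2L.$$

*Proof.* The matrix $R_0$ is orthogonal, so $M_0=1$. Since $q_k=1$, induction gives $M_k\le1+2/\mu$. Now apply (2.7). □

## 3 Rate of Convergence of the Method

Fix $\sigma\in(0,\frac12]$. We use the following assumptions.

**Assumption 3.1.** *The run is infinite and $x_k\to x^*$, where $\nabla f(x^*)=0$. The Hessian of $f$ is Lipschitz continuous near $x^*$, and $A=\nabla^2f(x^*)$ is positive definite, with condition number $\kappa$.*

**Assumption 3.2.** *We have $|r_k|\le\sigma$ for all large $k$, and $\sum_k|r_k|=\infty$.*

After scaling $f$ and the step lengths, we may take $\ell=1$ and $L=\kappa$. Put $E_k=2(f(x_k)-f(x^*))$. Under these assumptions, Taylor's theorem and (2.1) give
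$$g_k^TA^{-1}g_k=(1+o(1))E_k,\qquad E_k-E_{k+1}=t_k(1+r_{k+1}+o(1)).\tag{3.1}$$
For a quadratic, the $o(1)$ terms vanish.

**Lemma 3.3.** *Under Assumptions 3.1 and 3.2, the hybrid satisfies $\sum_k\|x_k-x^*\|<\infty$.*

*Proof.* Take $k$ so large that $\frac12I\preceq A_{k-1}\preceq2\kappa I$ and $|r_k|\le\frac12$. By (2.1),
$$\frac1{4\kappa}\le t_{k-1}P_{k-1}\le3,\qquad \sqrt{P_{k-1}}\,\|g_k-g_{k-1}\|\le6\kappa.$$
Put $\tau_k=(G_kP_k-1)^{1/2}$. The vectors $\sqrt{P_{k-1}}\,g_{k-1}$ and $\sqrt{P_{k-1}}\,g_k$ have components $1$ and $r_k$ along $p_{k-1}$. Their orthogonal components have lengths $\tau_{k-1}$ and $z$, say. Then $|z-\tau_{k-1}|\le6\kappa$, and $\tau_k=w_kz$ by (2.5).

If $\tau_{k-1}\le12\kappa$, then $\tau_k\le18\kappa$. If $\tau_{k-1}>12\kappa$, then $\|g_k-g_{k-1}\|\le\frac12\|g_{k-1}\|$, so $c_k>\frac12$. There are then two cases.

- If $k\in W$, then $w_k\le\frac12$, and so $\tau_k\le\tau_{k-1}$.
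- If $k\notin W$, then $G_k<\Gamma_k$, which gives $r_k^2+z^2<r_k+z\tau_{k-1}$. As $z\ge1$, we get $z\le\tau_{k-1}+|r_k|\le(1+\mu|r_k|)\tau_{k-1}$. By (2.4), again $\tau_k\le\tau_{k-1}$.

Hence $G_kP_k$ is bounded. For large $k$, (3.1) gives $E_k-E_{k+1}\ge t_k/3\ge1/(12\kappa P_k)$, which is at least a fixed multiple of $G_k\ge E_k/2$. Thus $E_k$ decreases geometrically, and the claim follows. □

For the rest of this section, the method is the hybrid or CG3, and one of the following holds.

- **Case Q.** The function $f$ is a strictly convex quadratic whose Hessian $A$ has condition number $\kappa$, and $|r_k|\le\sigma$ for all $k$.
- **Case G.** Assumptions 3.1 and 3.2 hold. For CG3 we also assume that $\sum_k\|x_k-x^*\|<\infty$.

Define
$$\iota_k=\Gamma_k/t_{k-1},\qquad \eta=41\sigma\kappa,\qquad \Delta_k=\log(E_{k-1}/E_k).$$
Let $\vartheta_k=(1-\rho_k)^+$ for $k\in W$ and $\vartheta_k=1$ otherwise, where $y^+=\max\{y,0\}$.

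**Lemma 3.4.** *There is an index $k_0$, equal to $0$ in Case Q, such that for $k\ge k_0$ we have $|r_{k+1}|\le\sigma$ and*
$$\tfrac12E_k\le G_k\le2\kappa E_k,\qquad P_kE_k\le5,\qquad G_k\le10\kappa t_k,\qquad t_k\le3(E_k-E_{k+1}),\tag{3.2}$$
*and for $k>k_0$ we have*
$$G_{k-1}/E_{k-1}\le30\kappa\Delta_k,\qquad \iota_{k+1}\le\eta+\vartheta_k\iota_k^+.\tag{3.3}$$

*Proof.* In Case G, the numbers $\|A_k-A\|$ are summable for large $k$, so the tails of $\prod q_k$ tend to $1$. By (2.4) and Assumption 3.2, every tail of $\prod w_k$ is $0$. Iterating (2.8) from a large index $j$ gives
$$M_k\le\Big(\prod_{i=j+1}^kq_i\Big)\Big[M_j\prod_{i=j+1}^kw_i+1+\frac2\mu\Big].$$
Letting $k\to\infty$ and then $j\to\infty$, we find $\limsup M_k\le1+2/\mu<3$. Now (3.2) follows for large $k$ from (2.7), (2.1) and (3.1). In Case Q it follows for all $k$, using Theorem 2.3. The last two inequalities in (3.2) give the first in (3.3).

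For the second, divide (2.6) by $m_kt_k$:
$$\iota_{k+1}=\frac{r_{k+1}-w_kr_k}{m_kt_k}+w_k\Big(\iota_k-\frac{1-w_k}{m_kt_{k-1}}\Big)+\frac{w_k}{m_k}p_{k-1}^T(A_k-A_{k-1})p_k.$$
Since $1/m_k\le2G_k$, the first term is at most $40\sigma\kappa$. By (2.5), $w_k\|p_{k-1}\|\le\|p_k\|$, so the third term is at most $20\kappa\|A_k-A_{k-1}\|$. This is $0$ in Case Q, and at most $\sigma\kappa$ for large $k$ in Case G.

The middle term is always at most $\iota_k^+$. For $k\in W$, (2.4) gives
$$\frac{1-w_k}{m_kt_{k-1}}\ge\frac{c_kG_k}{t_{k-1}}=\rho_k\iota_k,$$
so the middle term is then at most $(1-\rho_k)^+\iota_k$. □

The next lemma bounds the damping caused by the first branch of (1.4) in terms of the progress made.

**Lemma 3.5.** *For the hybrid, put $\Theta=1+\eta(5+\log(2/\sigma))$. There are numbers $Z_k\ge\Theta$ such that*
$$1-\omega_k\le24\,\Theta\Delta_k+4\log(Z_k/Z_{k+1})\qquad(k>k_0).\tag{3.4}$$
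*In Case Q, $Z_1=\Theta$.*

*Proof.* Define
$$h_k=\log\big(2\min\{G_k/E_k,1/\sigma\}\big),\qquad z_k=\iota_k^++\eta h_{k-1},\qquad Z_k=\max\{z_k,\Theta\}.$$
By (3.2), $0\le h_k\le\log(2/\sigma)$. In Case Q we have $\iota_1=r_1G_0/t_0\le\eta$, so $Z_1=\Theta$.

By (3.3), $z_{k+1}\le z_k+\Theta$, and hence $Z_{k+1}\le2Z_k$. If $(1+\eta)\Delta_k\ge1$, the right side of (3.4) is therefore at least $24-4\log2>1$, and we are done.

Suppose from now on that $(1+\eta)\Delta_k<1$. Then $\Delta_k<1$, and $G_{k-1}/E_{k-1}<1/\sigma$ by (3.3). It follows that $h_k-h_{k-1}\le2\log\rho_k+1$. Using (3.3) and $1+\log\rho_k\le\rho_k$, we get
$$z_{k+1}\le z_k-(1-\vartheta_k)\iota_k^++2\eta\rho_k.\tag{3.5}$$
Also, by (3.2),
$$t_{k-1}\le3(e^{\Delta_k}-1)E_k\le12\Delta_k\min\{G_k,G_{k-1}\}.\tag{3.6}$$

First let $\Gamma_k>G_k$. Then $\omega_k=1$ and $\rho_k<1$, and (3.6) gives $z_k\ge\iota_k\ge1/(12\Delta_k)$. By (3.5), $Z_{k+1}\le(1+24\eta\Delta_k)Z_k$. This proves (3.4), because $4\eta\le\Theta$.

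Now let $\Gamma_k\le G_k$, so that $k\in W$ or $\iota_k<0$. If $\iota_k\le4\eta$ or $\rho_k\ge1$, then (3.3) gives $\iota_{k+1}\le5\eta$, and so $z_{k+1}\le\Theta$. Otherwise $k\in W$, and (3.5) gives $z_{k+1}\le z_k-\rho_k\iota_k/2\le z_k-c_k\iota_k/2$. In both situations,
$$Z_{k+1}\le\max\{\Theta,\ z_k-\tfrac12(1-\omega_k)\iota_k^+\}\le Z_k.$$
If $\iota_k\le2\Theta$, then (3.6) gives $1-\omega_k\le c_k^+\le12\iota_k^+\Delta_k\le24\Theta\Delta_k$. If $\iota_k>2\Theta$, then $2\Theta<z_k\le2\iota_k$, so $Z_{k+1}\le(1-\frac14(1-\omega_k))Z_k$. Either way, (3.4) holds. □

**Theorem 3.6** (Rate of convergence)**.** *Put*
$$K=\begin{cases}\sqrt\kappa+\mu\sigma\kappa+\kappa\sqrt{\sigma\log(1/\sigma)}&\text{for the hybrid},\\ \sqrt\kappa+\mu\sigma\kappa&\text{for CG3}.\end{cases}$$
*There is an absolute constant $C$ such that $\mathcal N\le CK$ in Case G, and*
$$f(x_k)-f(x^*)\le\exp\Big(1-\frac{k}{CK}\Big)\big(f(x_0)-f(x^*)\big)$$
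*for all $k$ in Case Q.*

*Proof.* Let $N\ge2$ with $E_{k_0+N}>0$, and put $\Lambda=\log(E_{k_0}/E_{k_0+N})$. Multiplying (2.5) by $E_k$ and using $P_{k-1}E_{k-1}\le5$, we get
$$\frac34\,\frac{E_k}{G_k}\le P_kE_k-P_{k-1}E_{k-1}+5\big(2(1-w_k)+\Delta_k\big).$$
With sums taken over $k_0<k\le k_0+N$, this gives
$$\sum\frac{E_k}{G_k}\le\frac{20}3\Big(1+\Lambda+2\sum(1-w_k)\Big).$$
By (3.3), $\sum G_{k-1}/E_{k-1}\le30\kappa\Lambda$. The Cauchy–Schwarz inequality on the $N-1$ common indices, together with (2.4), yields
$$(N-1)^2\le200\,\kappa\Lambda\Big(1+\Lambda+4\mu\sigma N+2\sum(1-\omega_k)\Big).$$

For the hybrid, Lemma 3.5 gives $\sum(1-\omega_k)\le24\Theta\Lambda+4Y$, where $Y=\log(Z_{k_0+1}/\Theta)$. For CG3 the sum is zero, and we put $\Theta=1$ and $Y=0$. Solving the quadratic inequality for $N$, we find
$$N\le C'\big(\sqrt{\kappa\Theta}+\mu\sigma\kappa\big)(1+Y+\Lambda)\le CK(1+Y+\Lambda)$$
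with absolute constants $C'$ and $C\ge1$. Here $Y$ does not depend on $N$, and $Y=0$ in Case Q. Both claims follow. □

**Corollary 3.7.** *Suppose that a run of the hybrid satisfies Assumption 3.1, that $r_k\to0$ and that $\sum|r_k|=\infty$. Then $\mathcal N\le C\sqrt\kappa$, with the same absolute constant $C$.*

*Proof.* Theorem 3.6 applies for every $\sigma\in(0,\frac12]$. Let $\sigma\to0$. □

## 4 Worst-Case Examples

Let $Q(x)=\frac12x^TAx$ with $A$ positive definite. By an *orbit* we mean an infinite run $x_1,x_2,\dots$ of the method on $Q$, with $|r_k|\le\frac12$, whose first direction $d_1$ is an arbitrary descent direction. By (3.1), the steps of an orbit satisfy the first condition in (1.5) for every $\delta\le\frac14$. We first show that every orbit is part of a run with the standard start.

**Lemma 4.1.** *For each orbit, either $d_1$ is parallel to $-g_1$, or there are a point $x_0$ and a $C^\infty$ function $f$ with the following properties. The function $f$ equals $Q$ outside a small ball around $x_0$, and $0$ is its global minimizer and lies outside that ball. Started at $x_0$ with $d_0=-g_0$ and an exact first search, the method can continue on $f$ along the orbit.*

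*Proof.* The vector $v=p_1-g_1/G_1$ is orthogonal to $g_1$. Suppose that $v\ne0$, and put
$$g_0=\frac v{\|v\|^2},\qquad x_0=x_1+\frac{\|g_0\|^2}{g_0^TAg_0}\,g_0,\qquad z=g_0-Ax_0.$$
Then $z^Tg_0=0$ and $Q(x_0)>Q(x_1)$. Let $f(x)=Q(x)+\chi(x)z^T(x-x_0)$, where $\chi$ is a smooth cutoff with values in $[0,1]$ and equal to $1$ near $x_0$. Take the support of $\chi$ so small that $f$ and $Q$ both exceed $Q(x_1)$ on it.

We have $\nabla f(x_0)=g_0$. Moreover, $f=Q$ on the first search line and near the set $\{Q\le Q(x_1)\}$, which contains the orbit. The exact first search therefore ends at $x_1$. There $r_1=\Gamma_1=0$, so (2.2) gives $v+g_1/G_1=p_1$, as required. □

The function $f$ need not be convex. It is coercive and has a globally Lipschitz gradient, so it satisfies the assumptions of [10]. Exact searches on $Q$ along the orbit are also exact searches on $f$.

Our first two examples have constant coefficients. Part (i) adapts Powell's spiral for the Fletcher–Reeves method [15]. We add a second plane, which keeps $g_k^Tg_{k-1}$ negative.

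**Theorem 4.2.** *Let $\kappa\ge27$ and $0<\sigma\le\frac12$. For both the hybrid and CG3, there are $C^\infty$ functions and runs satisfying Assumption 3.1 such that:*

*(i) $n=4$, all searches are exact, and $\mathcal N\ge\kappa/9-1$;*

*(ii) $n=2$, Assumption 3.2 holds, and $\mathcal N\ge\max\{\sqrt\kappa/8,\ \kappa\sigma/24\}$.*

*Proof.* Take $r=0$ in (i) and $r=-\sigma$ in (ii). Put $w=1/(1+\mu|r|)$ and $m=1-wr$. We use two coordinates $j=1,2$, which are complex in (i) and real in (ii). Given $z_1,z_2$ of modulus $\rho\in(0,1)$ and weights $y_1,y_2>0$ with sum $1$, set
$$(g_k)_j=\sqrt{y_j}\,z_j^k,\qquad (p_k)_j=\frac{m\,(g_k)_j}{\rho^{2k}(1-w\bar z_j)},\qquad t_k=\frac{\rho^{2k}}m,\qquad \lambda_j=(1-z_j)(1-w\bar z_j).$$
In both cases $\lambda_j>0$. With $A=\operatorname{diag}(\lambda_j)$, we have $g_{k+1}=g_k-t_kAp_k$ and $p_k=wp_{k-1}+mg_k/G_k$. Suppose that
$$\sum_j y_j\operatorname{Re}\frac m{1-w\bar z_j}=1,\qquad\sum_j y_j\operatorname{Re}z_j<0.\tag{4.1}$$
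Then $g_k^Tp_k=1$, $r_k=r$ and $\Gamma_k<0$. So we have an orbit of both methods, with $\mathcal N=1/\log(\rho^{-2})$. By Lemma 4.1, it remains to satisfy (4.1).

(i) Take $(\lambda_1,\lambda_2)=(3/\kappa,3)$ and $(y_1,y_2)=(\frac13,\frac23)$, and define $\rho$ by $(1-\rho^2)\sum y_j/\lambda_j=1$. Then $1-\rho^2\le9/\kappa\le\frac13$. Both $\lambda_j$ therefore lie in $[(1-\rho)^2,(1+\rho)^2]$, and we can choose $z_j$ of modulus $\rho$ with $|1-z_j|^2=\lambda_j$. Now
$$\operatorname{Re}\frac1{1-\bar z_j}=\frac12+\frac{1-\rho^2}{2\lambda_j},\qquad 2\operatorname{Re}z_j=1+\rho^2-\lambda_j,$$
so (4.1) holds. Finally, $\mathcal N\ge\rho^2/(1-\rho^2)\ge\kappa/9-1$.

(ii) Take $z_1=\rho$ and $z_2=-\rho$, where $\rho$ solves
$$\kappa=\frac{(1+\rho)(1+w\rho)}{(1-\rho)(1-w\rho)}.$$
As $\kappa>9$, we have $\rho>\frac12\ge\sigma$. Conditions (4.1) hold with
$$y_1-y_2=-\frac{\sigma+w\rho^2}{\rho(1+w\sigma)},$$
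which lies in $(-1,0)$ because $(\rho-\sigma)(1-w\rho)>0$. We have $(1-\rho)(1-w\rho)\le4/\kappa$ and $1-w\rho\ge\max\{1-\rho,2\sigma/3\}$. The claim follows from $\mathcal N\ge1/(4(1-\rho))$. □

We now show that the square root of $\sigma$ in Theorem 3.6 is necessary. The orbit will repeat a cycle of about $\sigma^{-1/2}$ steps, only one of which is inexact. The step after it is long, and magnifies the error until the first branch of (1.4) removes a fixed fraction of the previous direction.

**Theorem 4.3.** *For each $\mu>1$ there is $c_\mu>0$ with the following property. For all $\kappa\ge27$ and $0<\sigma\le\frac12$, there are a $C^\infty$ function and a run of the hybrid, satisfying Assumptions 3.1 and 3.2 and with $|r_k|\le\sigma$ for all $k$, such that*
$$\mathcal N\ge c_\mu\big(\sqrt\kappa+\kappa\sqrt\sigma\big).$$

*Proof.* Constants implied by $O(\cdot)$ and $\gtrsim$ depend only on $\mu$. Put $B=\mu+6$ and $\gamma=1/(4B)$. We will fix a small $\varepsilon\in(0,\frac18]$ and then a small $\zeta>0$, both depending only on $\mu$. It suffices to treat $\sigma\le\zeta\varepsilon/8$, since an example for one value of $\sigma$ serves for all larger values. Put
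$$J=\big\lfloor\sqrt{\zeta\varepsilon/(2\sigma)}\big\rfloor\ge2,\qquad N=2J+4.$$
Let $\theta\in[\frac12,1)$. We construct an orbit whose gradient norms shrink by the factor $\theta$ every $N$ steps. All estimates are uniform in $J$ and $\theta$.

*Step 1: a Jacobi matrix.* Let $0=\lambda_0<\dots<\lambda_{N-1}=1$ be the solutions of
$$\lambda(1-\lambda)=\varepsilon z/J^2,\qquad z\in\{0,\tfrac12,1^2,2^2,\dots,J^2\}.$$
Half of them, which we call *low*, lie in $[0,2\varepsilon]$. The *high* ones are their mirror images about $\frac12$. Consecutive ones differ by at least $\mathsf d=\varepsilon/(2J^2)$, and $\sigma\le\zeta\mathsf d$.

Let $\pi(\lambda)=\prod_i(\lambda-\lambda_i)$. Let $a_i$ be proportional to $1/|\pi'(\lambda_i)|$, scaled so that the low $a_i$ have sum $1$. By symmetry, so do the high ones. For a low $\lambda_i$, the number $(1-2\lambda_i)a_i/a_0$ equals
$$\prod_{j=1}^J\Big(1-\frac1{2j^2}\Big)^{-1}\in[2,3]\quad\text{if }z=\tfrac12,\qquad \frac{J!^2}{(j^2-\frac12)(J-j)!(J+j)!}\le\frac2{j^2}\quad\text{if }z=j^2,\ j\ge1.$$
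Since $\frac12\le1-2\lambda_i\le1$, we get $\frac1{14}\le a_0\le\frac13$.

Put $\xi_0=\theta$, $\xi_i=B$ for high $i$, and $\xi_i=\xi_*$ for the remaining $i$. Here $\xi_*>0$ is determined by requiring $\sum a_i\xi_i=\sum a_i/\xi_i$, and we call the common value $Z$. Explicitly,
$$\frac1{\xi_*}-\xi_*=\frac{B-1/B-a_0(1/\theta-\theta)}{1-a_0}\in\Big[B-1,\frac{3B}2\Big].$$
Hence $1/(2B)\le\xi_*\le\frac16$ and $B\le Z\le B+\frac12$.

We use two classical facts (see [7]). First, any distinct real numbers and any positive weights with sum $1$ are the eigenvalues and the squared first components of the unit eigenvectors of a symmetric tridiagonal matrix with negative off-diagonal entries. Second, the product of the first and last components of the $i$th unit eigenvector is proportional to $1/\pi'(\lambda_i)$. So there is such a matrix $T$, indexed by $0,\dots,N-1$, whose unit eigenvectors $\varphi_i$ have first and last components $X_i,Y_i$ with
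$$X_i^2=a_i\xi_i/Z,\qquad Y_i^2=a_i/(\xi_iZ),\qquad |X_i/Y_i|=\xi_i.$$

The eigenvector $\varphi_0$ can be taken positive. Define
$$G_k=\frac{Y_0^2}{(\varphi_0)_k^2}\quad(0\le k<N),\qquad t_k=-\frac{\sqrt{G_kG_{k+1}}}{T_{k,k+1}}\quad(0\le k<N-1).$$
Then $G_{N-1}=1$ and $G_0=\theta^{-2}$. The equation $T\varphi_0=0$ gives $T_{kk}=G_k(1/t_{k-1}+1/t_k)$, with the undefined term omitted at each end.

Write $t=t_{N-2}$ and $G=G_{N-2}$. The last diagonal entries of $T$ and $T^2$ are
$$\frac1t=\sum\lambda_iY_i^2=\frac1{BZ}+O(\varepsilon),\qquad\frac{1+G}{t^2}=\sum\lambda_i^2Y_i^2=\frac1{BZ}+O(\varepsilon).$$
So $t=BZ+O(\varepsilon)$ and $G=BZ-1+O(\varepsilon)$. Put $a=\mu+\sqrt G$, and note that $G-a\ge1$ for small $\varepsilon$. Define
$$\psi(\lambda)=\frac{t\lambda(t\lambda-1-a)}{G-a}.$$
For low $i$ we have $\psi(\lambda_i)=O(\varepsilon)$ and $1/(2B)\le\xi_i\le1$. For high $i$ we have
$$\psi(\lambda_i)-(1-\gamma)B^2=B\big(Z-B+\tfrac14\big)+O(\varepsilon).$$
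We can therefore fix $\varepsilon$ so that
$$|\psi(\lambda_i)-(1-\gamma)\xi_i^2|\le(1-\gamma/2)\,\xi_i\qquad\text{for all }i.\tag{4.2}$$

*Step 2: the coefficients of the cycle.* Let $w$ be the value of (2.3) for $r_k=\sigma$ and $\omega_k=1-\sigma\sqrt G$, and let $m=1-w\sigma$. Then $1-w=a\sigma+O(\sigma^2)$. Put $t_{N-1}=1/b$, where
$$b=\frac{w(m\sigma G-1+w)}{t(m\gamma+w\sigma)}=\frac{\sigma(G-a)}{t\gamma}\,(1+O(\sigma)).\tag{4.3}$$
Thus $b$ is positive and of order $\sigma$. Extend the sequences to all integers by $G_{k+N}=\theta^2G_k$ and $t_{k+N}=\theta^2t_k$. In particular, $G_N=1$. Set
$$(r_k,w_k)=\begin{cases}(\sigma,w),&k\equiv-1\pmod N,\\(0,1-\gamma),&k\equiv0\pmod N,\\(0,1),&\text{otherwise,}\end{cases}\qquad m_k=\frac{1-w_kr_k}{G_k}.$$
It remains to find a matrix and vectors that realize these numbers.

*Step 3: the eigenvalues.* For $\lambda\ne0$ and $s=\pm1$, consider the scalar form of (2.1) and (2.2), and its adjoint:
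$$v_k=w_kv_{k-1}+m_ku_k,\qquad u_{k+1}=u_k-\lambda t_kv_k,\qquad u_{k+N}=s\theta u_k,\tag{4.4}$$
$$\tilde v_k=\tilde v_{k-1}+m_k\tilde u_k,\qquad w_{k+1}\tilde u_{k+1}=\tilde u_k-\lambda t_k\tilde v_k,\qquad\tilde u_{k+N}=s\theta\tilde u_k.\tag{4.5}$$
Let $\mathbf q=(u_k/\sqrt{G_k})_{0\le k<N}$. Define $\tilde{\mathbf q}$ from $\tilde u$ in the same way, but multiply its last entry by $w$. Let $U$ consist of the first and last columns of the $N\times N$ identity. Eliminating $v$ and $\tilde v$ turns (4.4) and (4.5) into
$$(T-\lambda+UFU^T)\mathbf q=0,\qquad(T-\lambda+UF^TU^T)\tilde{\mathbf q}=0,$$
where
$$F=\begin{pmatrix}(1-\gamma)b&-s(1-\gamma)b\\-sb/w&b/w-(m/w-1)\lambda\end{pmatrix}.$$
For $|\lambda|\le2$ we have $F=O(\sigma)$.

Fix $i$, write $X=X_i$, $Y=Y_i$ and $\mathbf e=(X,Y)^T$, and let $|\lambda-\lambda_i|\le\mathsf d/2$. Let $\mathcal R$ be the inverse of $T-\lambda$ on $\varphi_i^\perp$, extended by $\mathcal R\varphi_i=0$, and put $\Sigma=U^T\mathcal RU$. Then $\|\mathcal R\|\|F\|=O(\zeta)$. The vector
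$$\mathbf q=\varphi_i-\mathcal RUF(I+\Sigma F)^{-1}\mathbf e$$
has $U^T\mathbf q=(I+\Sigma F)^{-1}\mathbf e$, and it solves the first system exactly when
$$\lambda=\lambda_i+\mathbf e^TF(I+\Sigma F)^{-1}\mathbf e.\tag{4.6}$$
The same formula with $F^T$ gives $\tilde{\mathbf q}$ and, by transposition, the same scalar equation. For small $\zeta$, the intermediate value theorem gives a root $\lambda_{i,s}=\lambda_i+O(\sigma)$. Since $|X|$ and $|Y|$ are comparable, the corresponding solutions satisfy
$$u_N,\tilde u_N=sX(1+O(\zeta)),\quad u_{N-1},\tilde u_{N-1}=Y(1+O(\zeta)),\quad\sum_{k=1}^Nm_ku_k\tilde u_k=1+O(\zeta).\tag{4.7}$$

The $2N$ roots are distinct for small $\zeta$, because (4.6) gives
$$\lambda_{i,-1}-\lambda_{i,1}=2b(1-\gamma+1/w)XY+O(\sigma\zeta)Y^2\ne0.$$

We next bound the roots from below. For $i\ge1$ we have $\lambda_{i,s}\ge\mathsf d/2\gtrsim\sigma$. For $i=0$ we have $\mathbf e=Y(\theta,1)^T$ and $Y^2\gtrsim1$, so (4.6) gives $\lambda_{0,-1}\gtrsim\sigma$. For $i=0$ and $s=1$, note that
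$$F\mathbf e=b(1-\theta)Y\,(\gamma-1,\ 1/w)^T+O(\sigma|\lambda|).$$
Writing the last term of (4.6) as $\mathbf e^T(I+F\Sigma)^{-1}F\mathbf e$, we obtain
$$\lambda_{0,1}(1+O(\sigma))=b(1-\theta)Y^2\big(1/w-(1-\gamma)\theta+O(\zeta)\big).$$
Since $1/w-(1-\gamma)\theta\ge\gamma$, we conclude that
$$2\ge\lambda_{i,s}\gtrsim\sigma(1-\theta)\qquad\text{for all }i,s.\tag{4.8}$$

*Step 4: positive weights.* To the solution of (4.4) belonging to $(i,s)$, attach the vector
$$\mathbf D_{i,s}=(u_k^2,\ u_kv_{k-1})_{k=1}^N\in\mathbb R^{2N}.$$
We claim that $\mathbf D=(G_k,r_k)_{k=1}^N$ is a combination of these $2N$ vectors with positive coefficients. We find a dual basis from products of Wronskians, as is done for squared eigenfunctions in inverse spectral theory [13].

Let $(u,v)$ solve (4.4) at a root $\lambda$, and let $(\tilde u,\tilde v)$ solve (4.5) at a root $\nu$. Put
$$V_k=u_k\tilde v_k-v_k\tilde u_k=u_k\tilde v_{k-1}-w_kv_{k-1}\tilde u_k,\qquad V_k'=\nu u_k\tilde v_k-\lambda v_k\tilde u_k.$$
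The recurrences give
$$V_k-V_{k-1}=(\nu-\lambda)t_{k-1}v_{k-1}\tilde v_{k-1},\qquad V_k'-V_{k-1}'=(\nu-\lambda)m_ku_k\tilde u_k.$$
The product $V_kV_k'$ has period $N$. Summing its increments shows that $(\nu-\lambda)\Phi=0$, where
$$\begin{aligned}\Phi&=\sum_{k=1}^N\big(t_{k-1}v_{k-1}\tilde v_{k-1}V'_{k-1}+m_ku_k\tilde u_kV_k\big)\\&=\sum_{k=1}^N\Big(\tilde u_k\tilde v_{k-1}\,(m_ku_k^2-w_ku_{k-1}v_{k-1})+(\tilde u_{k-1}\tilde v_{k-1}-w_km_k\tilde u_k^2)\,u_kv_{k-1}\Big).\end{aligned}$$
We have $u_kv_k=w_ku_kv_{k-1}+m_ku_k^2$ and $u_0v_0=u_Nv_N$. So for $\nu=\lambda_{i,s}$, the last line defines a linear functional $\Phi_{i,s}$ on $\mathbb R^{2N}$, which vanishes on $\mathbf D_{i',s'}$ whenever $(i',s')\ne(i,s)$.

When $\lambda=\nu$, the number $V_k=V$ is constant and $V_k'=\nu V$. Summing the increments of the periodic sequence $v_k\tilde u_k$ gives $\nu\sum t_{k-1}v_{k-1}\tilde v_{k-1}=\sum m_ku_k\tilde u_k$. Hence $\Phi=2V\sum m_ku_k\tilde u_k$. Evaluating $V$ at $k=N$ gives
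$$\nu V=b\big(u_N\tilde u_{N-1}-(1-\gamma)u_{N-1}\tilde u_N\big).$$
By (4.7), therefore,
$$\nu\,\Phi_{i,s}(\mathbf D_{i,s})=2\gamma b\,sXY\,(1+O(\zeta))\ne0.\tag{4.9}$$
Thus the $\mathbf D_{i,s}$ form a basis, and $\mathbf D=\sum y_{i,s}\mathbf D_{i,s}$ with $y_{i,s}=\Phi_{i,s}(\mathbf D)/\Phi_{i,s}(\mathbf D_{i,s})$.

To evaluate $\Phi_{i,s}(\mathbf D)$, replace $u_k^2$, $u_kv_{k-1}$ and $u_kv_k$ by $G_k$, $r_k$ and $1$. Using (4.5), we get
$$\Phi_{i,s}(\mathbf D)=\sum_{k=1}^N\Big((1-w_k)\tilde u_k\tilde v_{k-1}+r_k\big(\nu t_{k-1}\tilde v_{k-1}^2-w_km_k\tilde u_k^2\big)\Big).$$
Only $k=N-1$ and $k=N$ contribute. By (4.5) and (4.7),
$$\nu\tilde v_{N-1}=b\big(\tilde u_{N-1}-(1-\gamma)\tilde u_N\big),\qquad\nu\tilde v_{N-2}=-\nu Y+O(\zeta)|Y|.$$
By (4.3), $\sigma\nu(t\nu-1-a)=\gamma b\,(\psi(\lambda_i)+O(\zeta))$. It follows that
$$\nu\,\Phi_{i,s}(\mathbf D)=\gamma b\,\big(sXY-(1-\gamma)X^2+\psi(\lambda_i)Y^2+O(\zeta)Y^2\big).$$
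Dividing by (4.9) and using (4.2), we find
$$y_{i,s}\ge\frac12\Big(1-\frac{|\psi(\lambda_i)-(1-\gamma)\xi_i^2|}{\xi_i}\Big)-O(\zeta)\ge\frac\gamma4-O(\zeta).$$
Now fix $\zeta$ so small that this is positive and all the earlier requirements hold.

*Step 5: the orbit.* Let $A=\operatorname{diag}(\lambda_{i,s})$. Let $g_k,p_k\in\mathbb R^{2N}$ have coordinates $\sqrt{y_{i,s}}\,u_k$ and $\sqrt{y_{i,s}}\,v_k$, where $(u,v)$ is the solution belonging to $(i,s)$. By Step 4 and periodicity,
$$\|g_k\|^2=G_k,\qquad g_k^Tp_{k-1}=r_k,\qquad g_k^Tp_k=1$$
for all $k$. By (4.4), relations (2.1) and (2.2) hold with $A_k=A$.

We must check that the $w_k$ are the ones the hybrid chooses. The sequence $\Gamma_k/t_{k-1}$ has period $N$. By (2.6), it satisfies a first-order linear recurrence with multipliers $w_k$. Their product over a period is less than $1$, so the periodic solution is unique. Substitution in (2.6), using (4.3) at $k=N-1$, shows that this solution is given by
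$$\Gamma_1=\dots=\Gamma_{N-2}=0,\qquad\Gamma_{N-1}=\sigma G,\qquad\Gamma_N=\gamma.$$
Every step therefore lies in the first branch of (1.4), with $\omega_k$ equal to $1$, $1-\sigma\sqrt G$ and $1-\gamma$, respectively. Formula (2.3) returns exactly the $w_k$ of Step 2. Hence $x_k=A^{-1}g_k$ is an orbit of the hybrid. It satisfies Assumption 3.2, and $Q(x_{k+N})=\theta^2Q(x_k)$.

By (4.8), the condition number of $A$ is at most $C_0/(\sigma(1-\theta))$, where $C_0$ depends only on $\mu$. If $\kappa\sigma\ge2C_0$, choose $\theta=1-C_0/(\kappa\sigma)$, and add one unused coordinate to make the condition number exactly $\kappa$. Lemma 4.1 then gives a run with
$$\mathcal N=\frac N{2\log(1/\theta)}\ge\frac{N\kappa\sigma}{4C_0}\gtrsim\kappa\sqrt\sigma\gtrsim\sqrt\kappa.$$
If $\kappa\sigma<2C_0$, then $\sqrt\kappa\gtrsim\kappa\sqrt\sigma$, and Theorem 4.2(ii) gives the claim. □

## 5 Conclusion

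The two ingredients of Kaelo's formula have different effects on the local rate. The term $\mu|g_k^Td_{k-1}|$ keeps line search errors from accumulating. When the errors are not summable, it also removes the influence of the early iterations, so that no restart is needed. The Wei–Yao–Liu branch can magnify an error, and in the worst case it raises the cost of inexactness from $\kappa\sigma$ to about $\kappa\sqrt\sigma$.

These are worst-case statements for $\sigma\le\frac12$. They do not conflict with the experiments in [10], which favour the hybrid under weak Wolfe searches with $\sigma=0.9$. We have not determined whether the factor $\sqrt{\log(1/\sigma)}$ in Theorem 3.6 is needed, or whether the lower bound of Theorem 4.3 is attained on an exactly quadratic function with the standard start.
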